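# Perfect privacy in continuous-time average consensus over a fully observed network via non-Lipschitz feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether exact average consensus can be private when the eavesdropper hears every transmitted signal. We work in the ideal continuous-time model, with noiseless delay-free links, a common clock, passive adversaries and a known strongly connected digraph. The agents share no keys, and the adversaries have unlimited computing power. We obtain (a) a well-posed randomized algorithm, Hölder continuous with any prescribed exponent below one, that converges almost surely to the exact average while revealing nothing to an external eavesdropper and only the average to any coalition of agents; (b) an extension to every continuous function of data from compact sets, which reveals only the value of the function, up to any prescribed error in total variation; (c) a proof that an exact averaging algorithm discloses the reference values if its feedback is Lipschitz, or if it converges for every value of its random seeds. Hölder exponent one is therefore the exact threshold. The positive results do not extend to networks with link delays.

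## I. Introduction

In the average consensus problem, each agent of a network holds a reference value and must learn the average of all these values by communicating with its neighbors. When the values are sensitive, the messages should reveal as little as possible about them.

Rezazadeh and Kia [1] studied this requirement for the continuous-time Laplacian algorithm with additive obfuscation signals. They characterized the signals that preserve the limit, in order to see whether signals beyond the customary ones could give better privacy. Against an eavesdropper that knows the parameters of the scheme, they found that the usual topological obstruction remains: an agent is exposed if its incoming and outgoing signals are all heard. In particular, an eavesdropper that hears the whole network learns every reference value.

We ask whether this obstruction belongs to their algorithm or to the continuous-time model itself. It turns out to depend on the regularity of the feedback, and it disappears completely once Hölder continuous feedback is allowed.

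*Literature review:* The noise-cancelling schemes of [2], [3] and the output masks of [4] need some signal near the protected agent to go unheard. Other exact methods use masks or coupling weights that the adversary does not see [5]–[7]. Differentially private consensus gives up exactness [8], and encrypted consensus rests on computational assumptions [9]. These restrictions are unavoidable for protocols that proceed in rounds. There, independent inputs remain conditionally independent given the public transcript [10], [11], so the eavesdropper knows as much about one side of a tapped cut as the other side does. Even with private channels, the OR of $N$ bits cannot be computed privately against $\lceil N/2\rceil$ agents [12].

The closest antecedent of our construction is Kish's key exchange through a resistor loop [13]. Its secrecy argument treats the loop as a static system of simultaneous equations. Bennett and Riedel [14] showed that transients break it, and that finite propagation speed rules out all schemes of this kind. It is also known in causal inference that the Jacobian of a static loop can destroy conditional independence [15], [16]. We use this Jacobian effect. Our loop, however, is a differential equation with an integrator at every station, and its unique solution has no transient. The uniqueness argument is of Nagumo type [17]. We borrow the randomization of group products from Kilian [18] and the use of commutators from Barrington [19]. Our converse adapts the Girsanov factorization used for diffusions with additive Brownian noise; see [20], [21].

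*Statement of contributions:* Throughout, links are noiseless and delay-free, the agents share a clock and know the graph, and the adversaries are passive.

Our main result, Theorem IV.1, is an explicit randomized algorithm that converges almost surely to the exact average on every strongly connected digraph. The law of the transmitted signals does not depend on the reference values. A coalition of any size that also hears every link learns only the average. The feedback can have any modulus of continuity that violates Osgood's condition. To our knowledge, this is the first exact consensus algorithm, given by a well-posed differential equation, that is information-theoretically private with no hidden link and no shared secret.

The same mechanism applies to the two problems that [1] leaves for future work. It tracks the average of Lipschitz signals with perfect privacy. It also computes any continuous function of data from compact sets, with arbitrarily small leakage beyond the value (Theorem IV.2). This includes the minimizer of a sum of strongly convex costs from a compact family.

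Finally, we show that both unusual features of the algorithm are needed. The obstruction of [1] holds for every well-posed algorithm that converges for all values of its seeds. It also holds for every almost surely convergent algorithm with Lipschitz feedback, whatever its dimension or randomization.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $d_{\rm TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Pinsker's inequality states that $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$. Superscripts denote agents, and $\bar r=\frac1N\sum_i r^i$. Signals are identified with elements of $L^1_{\rm loc}$.

*Graph theory:* The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a strongly connected digraph. As in [1], $\mathcal N^i_{\rm out}$ is the set of agents whose broadcasts agent $i$ receives. Weight balance is not needed.

*Moduli:* A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(u)\ge u$ for $u\le1$. We name a modulus by its behavior near zero. Concavity gives

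$$\omega(w)\le\omega(u)\,(1+w/u),\qquad w\ge0,\ u>0. \tag{1}$$

We use the two conditions

$$\int_0^1\frac{du}{\omega(u)}<\infty, \tag{2}$$

$$\int_0^1\frac{u\,du}{\omega(u)^2}=\infty. \tag{3}$$

Condition (2) holds for $u^\gamma$ with $0<\gamma<1$, and for $u\log^p(1/u)$ with $p>1$. Condition (3), familiar from [22], holds for $u$ and for $u\log^{1/2}(1/u)$. It implies Osgood's condition, which is the negation of (2). A bounded vector field with an Osgood modulus has unique solutions. They depend measurably and causally on parameters and inputs, being limits of Tonelli's delayed approximations.

*Quaternions:* Let $\mathbb H\cong\mathbb R^4$ have imaginary units $\mathbf i,\mathbf j,\mathbf k$, and let $\mathbb S$ be its group of unit elements. Left and right multiplication by elements of $\mathbb S$ are isometries, so they preserve the uniform distribution on $\mathbb S$. Under this distribution the four coordinates have mean zero and variance $1/4$, and are uncorrelated. We write $\Pi$ for the projection onto the closed unit ball, which is $1$-Lipschitz.

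## III. Problem formulation

Agent $i$ holds private data $\xi^i=(r^i,w^i)$, where $r^i$ is its reference value and $w^i$ is a random seed. Both lie in standard Borel spaces. The seeds are independent, and their laws are public and do not depend on $r$. An *algorithm* is a system

$$\begin{aligned}\dot z^i&=F^i\big(t,z^i,\{y^j\}_{j\in\mathcal N^i_{\rm out}},\xi^i\big),\qquad z^i(0)=z_0^i(\xi^i),\\ y^i&=C^iz^i+g^i(t,\xi^i),\end{aligned}\tag{4}$$

with finite-dimensional states $z^i$, constant matrices $C^i$ and Borel maps $F^i,g^i,z_0^i$. Agent $i$ broadcasts $y^i$, and a designated part $x^i$ of $z^i$ is its estimate. There is no direct feedthrough from received to transmitted signals. The algorithm of [1] is the case $y^i=x^i+g^i$ and $F^i=-\sum_j\mathsf a_{ij}(x^i-y^j)+f^i$, with the obfuscation signals as the seed.

**Definition 1** (Regularity and exactness). The algorithm is *well-posed* if, for every $\xi$, (4) has exactly one absolutely continuous solution on $[0,\infty)$.

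It is *of class $\omega$* if for all $T,R$ there is a finite constant $\Lambda$, depending measurably on $\xi^i$, such that $|F^i|+|g^i|\le\Lambda$ and

$$|F^i(t,z,y,\xi^i)-F^i(t,z',y',\xi^i)|\le\Lambda\,\omega(|z-z'|+|y-y'|)$$

for $t\le T$ and $z,z',y,y'$ of norm at most $R$.

It is *exact for a function $\chi$* if, for every $r$, almost surely $x^i(t)\to\chi(r)$ for all $i$.

**Definition 2** (Eavesdropper). The *view* of a coalition $\mathcal C\subseteq\mathcal V$ consists of $\{\xi^i\}_{i\in\mathcal C}$ and all signals $y^1,\dots,y^N$ on $[0,\infty)$. The case $\mathcal C=\emptyset$ is the external eavesdropper.

**Definition 3** (Privacy preservation). The algorithm is *$\varepsilon$-private for $\chi$* if the following hold.

- The laws of the external view under any two inputs $r,r'$ are within $\varepsilon$ in total variation.
- The same is true for the view of each nonempty $\mathcal C$, whenever $r,r'$ agree on $\mathcal C$ and $\chi(r)=\chi(r')$.

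It is *perfectly private* if it is $0$-private.

Each agent of an exact algorithm knows its own data and learns $\chi(r)$. Perfect privacy says that a coalition learns nothing else.

For $\emptyset\ne S\subsetneq\mathcal V$, the *crossing signals* of $S$ are the broadcasts that are sent on one side of the partition $(S,\mathcal V\setminus S)$ and received on the other. For $S=\{i\}$, these are the incoming and outgoing signals of agent $i$. The next two results, proved in the appendix, determine where a private algorithm must be sought.

**Proposition III.1** (Convergence for every seed). *Suppose a well-posed algorithm converges to $\bar r$ for every $r\in\mathbb R^N$ and every value of the seeds. Then any two executions with the same crossing signals of $S$ have the same value of $\sum_{i\in S}r^i$.*

**Theorem III.1** (Regular feedback). *Let $\omega$ satisfy (3). Consider a well-posed algorithm of class $\omega$ that is exact for the average on $\mathbb R^N$. If $\sum_{i\in S}r^i\ne\sum_{i\in S}r'^i$, then the laws of the crossing signals of $S$ under $r$ and $r'$ are mutually singular. In particular, the algorithm is not $\varepsilon$-private for any $\varepsilon<1$.*

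## IV. Privacy preservation via non-Lipschitz feedback

In this section $\omega$ satisfies (2). Let $\Omega(u)=\int_0^u dw/\omega(w)$, and define the public pulse

$$\rho(t)=\Omega^{-1}\big(\Omega(1)\sin^2\pi t\big). \tag{5}$$

It is $1$-periodic and $C^1$, and it vanishes exactly at the integers. Its derivative is $\dot\rho=A\sin(2\pi t)\,\omega(\rho)$, where $A=\pi\Omega(1)$. For $\omega(u)=u^\gamma$, the pulse is $|\sin\pi t|^{2/(1-\gamma)}$. We call $[n-1,n)$ *window $n$*.

### A. A loop of padded signals

A *route* is a cyclic sequence of agents $i_1,\dots,i_m$, $m\ge2$, in which each agent either receives the broadcast of its predecessor or equals it. Agent $i_l$ operates *station $l$*, whose state $q_l\in\mathbb H$ it broadcasts. Agent $i_1$ is the *owner* of the loop. Station indices are taken modulo $m$.

In each window, station $l$ uses a fresh uniform *pad* $\theta_l\in\mathbb S$ and a *factor* $h_l\in\mathbb S$. The owner also draws a fresh fair sign $s\in\{\pm1\}$. Pads and signs are independent parts of the agents' seeds. Each factor is a function of the remaining private data of its operator. Define

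$$\begin{aligned}\Phi_1(v)&=\theta_1\,e^{\mathbf j\,s\operatorname{Re}(v)/2}\,h_1,\\ \Phi_l(v)&=\theta_l\,\Pi(v)\,h_l,\qquad l=2,\dots,m.\end{aligned}\tag{6}$$

The stations obey

$$\dot q_l=\dot\rho(t)\,\Phi_l\big(q_{l-1}/\rho(t)\big),\qquad q_l(0)=0, \tag{7}$$

where the right-hand side is zero at integer times.

**Lemma IV.1** (Well-posedness). *The vector field (7) is jointly continuous and of class $\omega$. It has a unique forward solution from every initial time and state. The solution starting from zero is $q_l(t)=\rho(t)v_l$ in each window, where $(v_1,\dots,v_m)\in\mathbb S^m$ is the unique solution of*

$$v_l=\Phi_l(v_{l-1}),\qquad l=1,\dots,m. \tag{8}$$

*Proof.* Every $\Phi_l$ is bounded by $1$ and has Lipschitz constant $L_l$, where $L_1=1/2$ and $L_l=1$ for $l\ge2$. The field is bounded by $|\dot\rho|$, so it is continuous at integer times as well as elsewhere. Solutions therefore exist for all time. Changing $q_{l-1}$ by an amount $\delta$ changes the right-hand side by at most

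$$A\,\omega(\rho)\min\{2,\delta/\rho\}\le2A\,\omega(\delta).$$

The inequality follows from monotonicity of $\omega$ when $\delta\ge\rho$, and from concavity when $\delta<\rho$.

Away from the integers the field is locally Lipschitz, so uniqueness can fail only immediately after an integer $t_0$. Let $q,q'$ be solutions that agree at $t_0$, and put

$$D_l=\sup_{t_0<t\le t_0+1/2}\frac{|q_l(t)-q_l'(t)|}{\rho(t)}.$$

On this interval $\dot\rho\ge0$. Integrating (7) gives both $D_l\le2$ and $D_l\le L_lD_{l-1}$. Going once around the loop gives $D_m\le D_m/2$, so every $D_l$ is zero.

Finally, $\Phi_m\circ\dots\circ\Phi_1$ is a contraction of $\mathbb H$, so (8) has a unique solution. It lies in $\mathbb S^m$ because $\Phi_1$ takes values in $\mathbb S$ and the other maps preserve $\mathbb S$. The functions $\rho v_l$ solve (7) and vanish at both ends of the window. ∎

The signals thus satisfy (8) from the first instant of each window. Every station multiplies its output by a pad that no other agent holds, so one might expect the signals to carry no information. The next result shows that closing the loop lets exactly one quantity through.

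**Lemma IV.2** (Law of the signals). *Fix the factors and the sign, and put $H=h_1h_2\cdots h_m$. With respect to the uniform distribution on $\mathbb S^m$, the vector $(v_1,\dots,v_m)$ has density*

$$1-\frac s2\operatorname{Re}\big(v_mH^{-1}\mathbf jH\big). \tag{9}$$

*Proof.* Let $\Theta=\theta_m\cdots\theta_1$. The elements $\Theta,\theta_2,\dots,\theta_m$ are independent and uniform. By (8),

$$v_m=\Theta\,e^{\mathbf j\,s\operatorname{Re}(v_m)/2}H,$$

so $v_m$ is a function of $\Theta$ alone. Since $v_{l-1}=\theta_l^{-1}v_lh_l^{-1}$ for $l=m,\dots,2$, the elements $v_1,\dots,v_{m-1}$ are independent and uniform given $v_m$. It remains to find the law of $v_m$.

Put $p=v_mH^{-1}$ and $b(p)=\frac s2\operatorname{Re}(pH)$, so that $p=\Theta e^{\mathbf jb(p)}$. Represent $\Theta$ as $\Theta_0e^{\mathbf j\beta}$, where $\Theta_0\in\mathbb S$ and $\beta\in\mathbb R/2\pi\mathbb Z$ are independent and uniform. Then $p=\Theta_0e^{\mathbf j\varphi}$, where

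$$\beta=\varphi-b(\Theta_0e^{\mathbf j\varphi}).$$

For fixed $\Theta_0$, this equation defines a diffeomorphism of the circle, with derivative

$$\frac{d\beta}{d\varphi}=J(p):=1-\frac s2\operatorname{Re}(p\,\mathbf jH)\ge\frac12.$$

Hence, for bounded Borel $f$,

$$\mathbb E f(p)=\frac1{2\pi}\int_0^{2\pi}\mathbb E\big[(fJ)(\Theta_0e^{\mathbf j\varphi})\big]d\varphi=\mathbb E\big[(fJ)(\Theta_0)\big].$$

Thus $p$ has density $J$. Substituting $p=v_mH^{-1}$ gives (9). ∎

The density (9) depends on the factors only through their product. Its average over $s$ is $1$, so only the owner can detect this dependence.

### B. Average consensus

Let $\lambda_n=n^{-1/6}$. We say that a loop has *targets* $\alpha_n\in\mathbb R$ if the product of its factors in window $n$ is

$$H_n=e^{\mathbf i\lambda_n\alpha_n/2}. \tag{10}$$

The owner, who receives $q_m$, runs the estimator

$$(t+1)\,\dot x=-x+\frac{8s_n}{\kappa\lambda_n}\,\rho(t)\operatorname{Re}(q_m\mathbf k),\qquad x(0)=0, \tag{11}$$

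in window $n$, where $s_n$ is its sign and $\kappa=\int_0^1\rho^2$. The state $x$ is not broadcast. Since (11) is linear and does not feed back into (7), the combined system is well-posed and of class $\omega$.

**Lemma IV.3** (Estimates and views). *Let each agent own one loop and run (11). Suppose all loops have the same targets, and use independent pads and signs. Let $\eta^i$ be the private data of agent $i$ other than its pads and signs. Conditionally on $\eta=(\eta^1,\dots,\eta^N)$, the following hold.*

*(a) If $\lambda_n^2|\alpha_n|^3\to0$, then almost surely*

$$x^i(t)-\frac1{\lfloor t\rfloor}\sum_{n\le t}\alpha_n\to0.$$

*If $\alpha_n\equiv\alpha$, then $\mathbb E|x^i(t)-\alpha|^2\le c\,(1+\alpha^6)\,t^{-2/3}$ for $t\ge1$, with an absolute constant $c$.*

*(b) The law of the view of $\mathcal C$ depends on $\eta$ only through $\{\eta^i\}_{i\in\mathcal C}$ and the sequence $(\alpha_n)$. For $\mathcal C=\emptyset$, it does not depend on $\eta$.*

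*Proof.* (a) For $H=e^{\mathbf ia/2}$ we have $H^{-1}\mathbf jH=\mathbf j\cos a-\mathbf k\sin a$. The density (9) then becomes

$$1+\frac s2\big(\sin a\,\operatorname{Re}(v_m\mathbf k)-\cos a\,\operatorname{Re}(v_m\mathbf j)\big). \tag{12}$$

Let $Z_n=8s_n\operatorname{Re}(v_m\mathbf k)/\lambda_n$, with $v_m$ taken in window $n$. These variables are independent and satisfy $|Z_n|\le8n^{1/6}$. By (12),

$$\mathbb EZ_n=\frac{\sin(\lambda_n\alpha_n)}{\lambda_n},\qquad|\mathbb EZ_n-\alpha_n|\le\frac{\lambda_n^2|\alpha_n|^3}6.$$

Integrating (11) gives

$$\Big|(t+1)x(t)-\sum_{n\le t}Z_n\Big|\le8(t+1)^{1/6}.$$

Since $\sum_n\operatorname{Var}(Z_n)/n^2<\infty$, Kolmogorov's strong law applies. Together with the bias bound, it proves the first claim. Here $\alpha_n=o(n^{1/9})$, so replacing $t+1$ by $\lfloor t\rfloor$ does not affect the limit.

For constant $\alpha$, the variance of $x(t)$ is $O(t^{-2/3})$ and its bias is $O((1+|\alpha|^3)t^{-1/3})$. This proves the second claim.

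(b) Let $U$ consist of the vectors $(v_1,\dots,v_m)$ of all loops and windows, together with the signs of the loops owned by members of $\mathcal C$. The transmitted signals are determined by $U$. The pads of the coalition are determined by $U$ and its own factors, because

$$\theta_1=v_1h_1^{-1}e^{-\mathbf j\,s\operatorname{Re}(v_m)/2},\qquad\theta_l=v_lh_l^{-1}v_{l-1}^{-1}\quad(l\ge2).$$

The first formula is needed only when the owner belongs to $\mathcal C$, in which case $s$ is part of $U$. The view is therefore a fixed function of $U$ and $\{\eta^i\}_{i\in\mathcal C}$.

Different loops and windows are independent given $\eta$. For a loop owned by a member of $\mathcal C$, the law of the sign and the signals is given by (12) with $a=\lambda_n\alpha_n$. For any other loop, averaging (12) over $s$ gives the uniform law. Hence the law of $U$ depends only on $(\alpha_n)$, and it is fixed when $\mathcal C=\emptyset$. ∎

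**Theorem IV.1** (Perfectly private exact average consensus). *Let the digraph be strongly connected and let $\omega$ satisfy (2). There is a well-posed algorithm (4) of class $\omega$ that is exact for the average on $\mathbb R^N$ and perfectly private. It satisfies*

$$\mathbb E|x^i(t)-\bar r|^2\le c\,(1+\bar r^{\,6})\,t^{-2/3},\qquad t\ge1,$$

*where $c$ is an absolute constant.*

*Proof.* For each owner, choose a route through all the agents. By strong connectivity, $N(N-1)$ stations suffice. In window $n$, agent $i$ uses the factor

$$h=e^{\mathbf i\lambda_nr^i/(2N)}$$

at one of its stations in each loop, and the factor $1$ at its other stations. These factors commute, so (10) holds with $\alpha_n=\bar r$. Lemmas IV.1 and IV.3 give all the claims. ∎

Combining this with Theorem III.1 locates the threshold on the Hölder scale.

**Corollary IV.1** (The critical exponent). *Let $0<\gamma\le1$ and $0\le\varepsilon<1$. On any strongly connected digraph, a well-posed algorithm of class $u^\gamma$ that is exact and $\varepsilon$-private for the average on $\mathbb R^N$ exists if and only if $\gamma<1$.*

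**Corollary IV.2** (Dynamic average consensus). *Let $\omega$ satisfy (2), and let the reference values be Lipschitz signals $r^i(\cdot)$. There is a well-posed algorithm of class $\omega$, using only past values of these signals, for which $x^i(t)-\bar r(t)\to0$ almost surely. It is perfectly private for the average signal $\bar r(\cdot)$.*

*Proof.* Run the algorithm above on the time scale $e^{t^2}-1$. This multiplies the field by a locally bounded function of $t$. Window $n$ now starts at $t_n=\sqrt{\log n}$, and agent $i$ uses $r^i(t_n)$ in its factor. Thus $\alpha_n=\bar r(t_n)=O(1+t_n)$. Moreover, $t_{n+1}-t_n\to0$ and

$$\frac1n\sum_{p\le n}(t_n-t_p)\le\frac1{nt_n}\sum_{p\le n}\log\frac np\le\frac1{t_n}\to0.$$

Since $\bar r(\cdot)$ is Lipschitz, Lemma IV.3 gives both claims. ∎

**Remark IV.1** (Scope of the guarantee). These guarantees concern the unique classical solution of (7), and they hold against an eavesdropper with infinite precision and bandwidth. They do rely on instantaneous links and on all stations using the same pulse. If every link has a positive delay, communication proceeds in rounds and the obstruction of [10], [11] returns. Our results therefore agree with [14], and we do not propose (7) as a physical cryptosystem.

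### C. General functions

The average used only commuting factors. Noncommuting factors allow the loop to multiply private bits, by the method of [19].

**Lemma IV.4** (A word that tests membership). *There is a sequence of agents $j_1,\dots,j_L$, depending only on $N$ and with $L\le4N^2$, that has the following property. For every product $B=B^1\times\dots\times B^N$ of Borel sets and every $p\in\mathbb S$, there are Borel maps $h_l$ into $\mathbb S$ such that*

$$h_1(r^{j_1})\cdots h_L(r^{j_L})=\begin{cases}p,&r\in B,\\1,&r\notin B.\end{cases}$$

*Proof.* We use induction on the set of agents being tested. For a single agent $i$, take the factor that equals $p$ on $B^i$ and $1$ elsewhere.

For a larger set, split it into two nearly equal halves. Write $p=e^{\mathbf u\phi}$ with $\mathbf u$ a unit imaginary quaternion. Choose a unit imaginary $\mathbf w$ orthogonal to $\mathbf u$, and put $a=e^{\mathbf u\phi/2}$. Since $\mathbf w\mathbf u\mathbf w^{-1}=-\mathbf u$, we have $a\mathbf wa^{-1}\mathbf w^{-1}=p$.

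Let $W_1$ and $W_2$ be the words for the two halves, with values $a$ and $\mathbf w$ respectively. The word $W_1W_2W_1^{-1}W_2^{-1}$ equals $p$ if both tests succeed, and $1$ otherwise. Its length is at most $4^{\lceil\log_2N\rceil}\le4N^2$. ∎

Any word whose letters are each known to one agent can be placed on a route with any prescribed owner. It suffices to join its consecutive agents by paths, and to give the added stations the factor $1$.

**Theorem IV.2** (Private computation of continuous functions). *Let the digraph be strongly connected and let $\omega$ satisfy (2). Let $\mathcal R^1,\dots,\mathcal R^N$ be compact metric spaces, and let $\chi:\prod_i\mathcal R^i\to\mathbb R^d$ be continuous.*

*(a) For every $\varepsilon>0$, there is a well-posed algorithm of class $\omega$ that is exact and $\varepsilon$-private for $\chi$. Its state dimension depends only on the digraph and on $d$. The law of the external view does not depend on $r$.*

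*(b) If the sets $\mathcal R^i$ are finite, perfect privacy is attainable, with a dimension that may also depend on these sets.*

*Proof.* By running independent copies with parameter $\varepsilon/d$ and rescaling, we may assume that $d=1$ and $|\chi|\le1$.

(b) For each point $r_*$ of the domain, take the word of Lemma IV.4 with $B=\{r_*\}$ and $p=e^{\mathbf i\lambda_n\chi(r_*)/2}$. Concatenating these words gives targets $\alpha_n=\chi(r)$, and Lemma IV.3 applies.

(a) We evaluate increasingly fine step approximations of $\chi$, one cell at a time, and mask the individual terms.

*Approximation and masks.* For $b\ge1$, partition each $\mathcal R^i$ into finitely many Borel sets, so that $\chi$ oscillates by at most $\varepsilon4^{-b}$ on each product cell $B_{b,1},\dots,B_{b,K_b}$. Let $c_{b,k}$ be a value of $\chi$ on $B_{b,k}$, and define

$$\mathbf c_b(r)=\big(c_{b,k}\,1_{B_{b,k}}(r)\big)_{k\le K_b}.$$

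Writing $\operatorname{sum}$ for the sum of the entries, we have $|\mathbf c_b(r)|\le1$ and $|\operatorname{sum}\mathbf c_b(r)-\chi(r)|\le\varepsilon4^{-b}$.

Agent $i$ draws independent masks

$$\mu^i_b=\frac{2^b}\varepsilon\,P_b\zeta^i_b+\frac{2^{-b}}{K_b}\,\tilde\zeta^i_b\,\mathbf 1.$$

Here $\zeta_b^i\in\mathbb R^{K_b}$ and $\tilde\zeta_b^i\in\mathbb R$ are independent standard Gaussians, and $P_b$ projects orthogonally onto the vectors of sum zero. Put $\mathbf m_b=\mathbf c_b(r)+\sum_i\mu_b^i$. Since $\operatorname{sum}\mu_b^i=2^{-b}\tilde\zeta_b^i$, we have $\operatorname{sum}\mathbf m_b\to\chi(r)$ almost surely.

*Targets.* Choose constants $M_b\ge1$ such that $\mathbb P(K_b|\mathbf m_b|>M_b)\le2^{-b}$ for every $r$. Choose integers $n_b\ge(bK_bM_b^3)^3$ such that $n_{b+1}-n_b$ is a positive multiple of $K_b$. Divide the windows $n_b\le n<n_{b+1}$ into cycles of length $K_b$. In the $k$th window of each cycle, use the target

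$$\alpha_n=K_b(\mathbf m_b)_k.$$

Before window $n_1$, use the target $0$.

To realize (10), take the word of Lemma IV.4 with $B=B_{b,k}$ and $p=e^{\mathbf i\lambda_nK_bc_{b,k}/2}$. Follow it by the $N$ factors $e^{\mathbf i\lambda_nK_b(\mu_b^i)_k/2}$. The sequence of agents is the same in every window, so the routes and the dimension are fixed.

*Exactness.* By the Borel–Cantelli lemma, almost surely $|\alpha_n|\le M_b$ for all large $b$ and all $n_b\le n<n_{b+1}$. For these $n$ we have $\lambda_n^2|\alpha_n|^3\le1/b$. The mean of the targets over a complete cycle is $\operatorname{sum}\mathbf m_b$. An incomplete cycle contributes at most $K_bM_b/n_b\le1/b$ to the running mean. The running mean of the targets therefore tends to $\chi(r)$, and Lemma IV.3(a) gives exactness.

*Privacy.* The claim about the external view follows from Lemma IV.3(b). Now let $r\ne r'$ agree on $\mathcal C$ and satisfy $\chi(r)=\chi(r')$. Choose $j\notin\mathcal C$. By Lemma IV.3(b), the view can be generated from the sequence $(\mathbf c_b(r)+\mu_b^j)_{b\ge1}$ and independent variables that have the same law under $r$ and $r'$.

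The difference $\mathbf c_b(r)-\mathbf c_b(r')$ has norm at most $2$, and its sum has absolute value at most $2\varepsilon4^{-b}$. The relative entropy between the two Gaussian sequences is therefore at most

$$\frac12\sum_{b\ge1}\Big(\frac{4\varepsilon^2}{4^b}+4^b\,(2\varepsilon4^{-b})^2\Big)=\frac43\varepsilon^2.$$

By Pinsker's inequality, the two views are within $\varepsilon$ in total variation. ∎

**Remark IV.2** (Distributed optimization). Let $X\subset\mathbb R^d$ be compact and convex. Let $\mathcal R^i$ be the set of strongly convex costs on $X$ with a fixed convexity constant, Lipschitz constant and uniform bound. This set is compact in the supremum norm, and the minimizer of the sum of the costs is continuous on $\prod_i\mathcal R^i$. Theorem IV.2(a) thus gives exact distributed optimization in which every coalition learns only the minimizer, up to total variation $\varepsilon$ over the entire run. We claim no convergence rate for this construction.

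## V. Performance demonstration

The mechanism can be seen in closed form with two agents. Consider the loop owned by agent 1 in the first window, where $\lambda_1=1$. The agents transmit $\rho(t)v_1$ and $\rho(t)v_2$, with

$$v_1=\theta_1e^{\mathbf j\,s\operatorname{Re}(v_2)/2}e^{\mathbf ir^1/4},\qquad v_2=\theta_2v_1e^{\mathbf ir^2/4}.$$

By (12), the variable $s\operatorname{Re}(v_2\mathbf k)$ has density $\frac2\pi\sqrt{1-w^2}\,\big(1+\frac w2\sin\bar r\big)$ on $[-1,1]$. Hence

$$\mathbb P\big(\operatorname{sign}\operatorname{Re}(v_2\mathbf k)=s\big)=\frac12+\frac{\sin\bar r}{3\pi}.$$

Take $r^1=0$. The public sign agrees with the private sign of agent 1 with probability about $0.606$ when $r^2=\pi$, and about $0.394$ when $r^2=-\pi$. In both cases, the eavesdropper sees two independent uniform points of $\mathbb S$.

Now open the loop, by replacing $\operatorname{Re}(v_2)$ in the first equation with any value fixed before the window. The pads then make $(v_1,v_2)$ uniform and independent of $s$, and the probability above is exactly $1/2$. All the information that reaches agent 1 comes from closing the loop.

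## VI. Conclusions

In the delay-free continuous-time model, the topological obstruction to private consensus depends on the regularity of the dynamics. It holds for every exact Lipschitz algorithm, and for every well-posed algorithm that converges for all seeds. Hölder feedback with almost sure convergence removes it on every strongly connected digraph. Such feedback also permits the computation of any continuous function of data from compact sets, with arbitrarily small leakage. The threshold is exact on the Hölder scale. We have not settled the moduli that satisfy neither (2) nor (3), such as $u\log(1/u)$.

## VII. Appendix

We begin with two auxiliary results. Let $\xi_1,\xi_2$ be random elements, and fix events $E_1\in\sigma(\xi_1)$ and $E_2\in\sigma(\xi_2)$. For a random element $Y$, put

$$\Delta(P;Y)=\mathbb E_P\big|P(E_1\cap E_2\mid Y)-P(E_1\mid Y)P(E_2\mid Y)\big|.$$

Conditional independence of $\xi_1$ and $\xi_2$ given $Y$ means that $\Delta$ vanishes for all such events.

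**Lemma VII.1** (Auxiliary result 1).

*(a) For any two laws $P,Q$ of $(\xi_1,\xi_2,Y)$, we have $|\Delta(P;Y)-\Delta(Q;Y)|\le4d_{\rm TV}(P,Q)$.*

*(b) Let $y$ and $e_\delta$ take values in a separable Banach space. If $e_\delta$ is independent of $(\xi_1,\xi_2,y)$ and tends to zero in probability, then $\Delta(P;y+e_\delta)\to\Delta(P;y)$.*

*Proof.* (a) Let $p_{ab}$, $a,b\in\{0,1\}$, be the density of $Y$ on the event $\{1_{E_1}=a,\,1_{E_2}=b\}$, with respect to a measure dominating both laws. Then $\Delta$ is the integral of the absolute value of

$$\frac{p_{11}p_{00}-p_{10}p_{01}}{p_{00}+p_{01}+p_{10}+p_{11}}.$$

The partial derivatives of this expression are bounded by $2$ on the nonnegative orthant, which gives the claim.

(b) For an event $E\in\sigma(\xi_1,\xi_2)$, let $p(y)=P(E\mid y)$. By independence, $P(E\mid y+e_\delta)=\mathbb E[p(y)\mid y+e_\delta]$. Conditional expectation is the best $L^2$ approximation, so for every bounded Lipschitz $\phi$,

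$$\|p(y)-P(E\mid y+e_\delta)\|_2\le\|p(y)-\phi(y+e_\delta)\|_2\to\|p(y)-\phi(y)\|_2.$$

Such functions are dense in $L^2$ of the law of $y$. Apply this to $E_1$, $E_2$ and $E_1\cap E_2$. ∎

**Lemma VII.2** (Auxiliary result 2). *Consider a well-posed algorithm of class $\omega$, where $\omega$ satisfies (3). Let $\xi_1$ and $\xi_2$ collect the private data of $S$ and $\mathcal V\setminus S$. If $\xi_1$ and $\xi_2$ are independent, then they are conditionally independent given the crossing signals of $S$.*

*Proof.* Let $z_a$ be the state of side $a\in\{1,2\}$, and let $y_a$ be the crossing signals that it sends. Substituting the signals internal to each side gives

$$\dot z_a=F_a(t,z_a,y_{3-a},\xi_a),\qquad y_a=C_az_a+g_a(t,\xi_a). \tag{13}$$

By (1), these fields again satisfy the bounds of Definition 1. By martingale convergence, it suffices to condition on $y=(y_1,y_2)$ restricted to a finite interval $[0,T]$.

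*Step 1: truncation.* Project the state and signal arguments of $F_a$ onto a large ball. Set $F_a=0$ for those $\xi_a$ whose constant on this ball is too large. By Osgood uniqueness, the solution on $[0,T]$ changes only on an event whose probability can be made arbitrarily small. By Lemma VII.1(a), we may therefore assume that $F=(F_1,F_2)$ is bounded and has the global modulus $\Lambda\omega$, with $\Lambda$ deterministic.

*Step 2: a noisy observation.* Let $\nu$ be the dimension of $y$, and put $\Lambda'=(2+\sqrt\nu)\Lambda$. Fix $K\ge\Lambda'$ and $0<\delta\le1$. By (3), the equation

$$\int_{u(t)}^\delta\frac{w\,dw}{\omega(w)^2}=K(T-t)$$

defines a function $u:[0,T]\to(0,\delta]$. It satisfies $\dot u=K\omega(u)^2/u\ge K\omega(u)$. Put $\sigma=\sqrt{2K}\,\omega(u)$, so that $\sigma^2=\frac d{dt}u^2$.

Under a reference measure $Q_0$, let $\xi_1,\xi_2$, standard Gaussian vectors $\zeta_1,\zeta_2$, and Brownian motions $B_1,B_2$ be independent. Define

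$$Y_a(t)=C_az_a(0)+g_a(t,\xi_a)+u(0)\zeta_a+\int_0^t\sigma\,dB_a.$$

The pairs $(\xi_1,Y_1)$ and $(\xi_2,Y_2)$ are independent. Hence $\xi_1$ and $\xi_2$ are conditionally independent given $Y=(Y_1,Y_2)$ under $Q_0$.

Let $z,y$ solve (13). Let $\hat z_a$ solve its first equation with input $Y_{3-a}$ and initial state $z_a(0)$. Define the bounded adapted processes

$$b_a=\sigma^{-1}C_aF_a(t,z_a,y_{3-a},\xi_a),\qquad\hat b_a=\sigma^{-1}C_aF_a(t,\hat z_a,Y_{3-a},\xi_a).$$

Define $P$ by

$$\frac{dP}{dQ_0}=\prod_{a=1}^2\exp\Big(\int_0^Tb_a\cdot dB_a-\frac12\int_0^T|b_a|^2dt\Big),$$

and define $Q$ in the same way with $\hat b_a$ in place of $b_a$.

Both $B_a$ and $\hat b_a$ are determined causally by $(\xi_a,Y)$. Thus $dQ/dQ_0$ is a function of $(\xi_1,Y)$ times a function of $(\xi_2,Y)$. By Bayes' rule, conditional independence persists under $Q$, so $\Delta(Q;Y)=0$.

By Girsanov's theorem, under $P$ the data keep their law and $Y=y+e$. Here $e$ is a centered Gaussian process, independent of the data, with $\mathbb E|e(t)|^2=\nu u(t)^2$. The same theorem gives

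$$\mathrm{KL}(P\|Q)=\frac12\,\mathbb E_P\int_0^T|b-\hat b|^2dt.$$

*Step 3: the entropy bound.* Let $D(t)=\|z(t)-\hat z(t)\|_2$, with the norm taken under $P$. This function is continuous and $D(0)=0<u(0)$. As long as $D\le u$, inequality (1) gives

$$\|F(t,z,y,\xi)-F(t,\hat z,Y,\xi)\|_2\le\Lambda\,\omega(u)\Big(1+\frac Du+\sqrt\nu\Big)\le\Lambda'\omega(u). \tag{14}$$

It follows that $D(t)\le\Lambda'\int_0^t\omega(u)\le u(t)-u(0)$. Thus $D$ never reaches $u$, and (14) holds on all of $[0,T]$. With $C=\operatorname{diag}(C_1,C_2)$, we obtain

$$\mathrm{KL}(P\|Q)\le\frac{\|C\|^2\Lambda'^2\,T}{4K}.$$

This bound does not depend on $\delta$.

*Step 4: removing the noise.* Pinsker's inequality and Lemma VII.1(a) give $\Delta(P;y+e)=O(K^{-1/2})$, uniformly in $\delta$. As $\delta\to0$, the noise tends to zero in $L^1[0,T]$ in probability. Lemma VII.1(b) then gives $\Delta(P;y)=O(K^{-1/2})$. Letting $K\to\infty$ completes the proof. ∎

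We now prove the results of Section III.

*Proof of Proposition III.1.* Let two executions, with reference values $r$ and $r'$, have the same crossing signals. Combine the data and trajectories of $S$ from the second execution with those of $\mathcal V\setminus S$ from the first. Each side receives the same signals as before, so the combined trajectories solve (4) for the combined data. By well-posedness, they are the execution for those data. An agent outside $S$ therefore converges both to $\bar r$ and to

$$\frac1N\Big(\sum_{i\in S}r'^i+\sum_{i\notin S}r^i\Big).$$

Hence the two sums over $S$ are equal. ∎

*Proof of Theorem III.1.* Draw the reference values of $S$ from $r$ or $r'$ by a fair coin. Draw those of $\mathcal V\setminus S$ from $r$ or $r'$ by an independent fair coin. Let $\Sigma$ be the resulting sum over $S$, which is a function of $\xi_1$. Let $y$ denote the crossing signals.

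By Osgood uniqueness, (13) determines $z_2$ as a measurable function of $(\xi_2,y)$. For $j\notin S$, exactness shows that $\Sigma$ almost surely equals $N\lim_{t\to\infty}x^j(t)$ minus the sum of the reference values outside $S$. Thus $\Sigma$ is almost surely a function of $(\xi_2,y)$. Lemma VII.2 gives

$$\Sigma=\mathbb E[\Sigma\mid\xi_2,y]=\mathbb E[\Sigma\mid y].$$

So a single measurable function of the crossing signals recovers $\Sigma$ almost surely. The inputs $r$ and $r'$ each have positive probability and give different values of $\Sigma$. The corresponding laws of $y$ are therefore mutually singular. ∎
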